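# An exact condition for differentially private resilient distributed online estimation against attackers that do not know the parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines when the agents of a known synchronous digraph, sharing no secret keys, can estimate a vector parameter under Byzantine attack. The observations are linear, the noises are independent with finite variance, and the parameter has a probability density. The attacker is computationally unbounded, hears every message and knows every noise, but is given only a prescribed projection of the parameter. We prove that consistent estimation is possible if and only if every cut of the network satisfies an explicit subspace condition. Under this condition, an $\epsilon$-differentially private algorithm converges almost surely. For a bounded density with bounded support, its error at time $k$ is $O(k^{-1/2})$ in probability, uniformly over attackers. The agents authenticate their messages with digits of their measurements that have not yet been disclosed. As a consequence, consider $N\ge d+2F$ scalar sensors in general position in dimension $d>F$, and $F$ faulty agents that know only their own components of the parameter. Then strong connectivity $F+1$ suffices, whereas an omniscient attacker forces every agent to have $2F+1$ in-neighbors. For nonsingular Gaussian noises, we also prove that heavy error tails are unavoidable on networks where an omniscient attacker would prevent estimation.

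**KEYWORDS** Byzantine attack, differential privacy, distributed online estimation, authentication, directed graph

## 1 | INTRODUCTION

In distributed online estimation (DOE), agents take noisy partial measurements of a parameter and exchange messages so that each can identify all of it [1]. The exchange is exposed to Byzantine agents, which send arbitrary messages [2–4], and to eavesdroppers. Wang, Zhang and Liu [5] posed the problem of resisting both over a digraph while retaining exact convergence. They proposed an algorithm based on trimming and Laplace noise for $(2F+1)$-robust graphs. The question behind their work is which networks admit any such algorithm.

The known obstruction is a cut. Mitra and Sundaram [4] showed that estimation fails if two admissible fault sets together separate a group of agents that cannot observe the state on its own. Thus an agent that needs help must have $2F+1$ in-neighbors, in parallel with Dolev's connectivity bound [6]. The argument uses an omniscient attacker, as is customary. The setting of [5] suggests a different model, because an attacker that must eavesdrop to learn about the measurements does not already know them.

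Authentication can lower connectivity requirements, but it normally rests on keys or signatures distributed in advance [7, 8]. Correlated random sequences can replace keys. Maurer and Wolf [9] identified simulatability as the relevant obstruction for two parties. Anilkumar et al. [10] characterized what a central decoder can recover from Byzantine users with correlated sources; see also [11]. These works have a fresh supply of correlated samples. In DOE with independent noises, the only shared secret is the constant parameter, and the algorithm is required to reveal it to everyone.

This article shows that this single secret is enough, even while it is being revealed at the parametric rate. The contributions are as follows.

* For a parameter with a density, we give a necessary and sufficient condition for resilient DOE without shared keys (Theorems 2 and 3). It covers every known digraph, all observation matrices and every family of fault sets. Requiring the differential privacy of [5] does not change the condition (Theorem 1).
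* For bounded densities with bounded support, the error has order $k^{-1/2}$ in probability. This is the order of centralized least squares without faults.
* For sufficiently many scalar sensors in general position in dimension $d>F$, and an attacker that knows only the components it measures, the required in-degree falls from $2F+1$ to $F+1$ (Corollary 2).
* The gain has a price. With nonsingular Gaussian noises, a cut protected by $s$ secret dimensions forces a constant error with probability at least of order $k^{-s/2}$ (Theorem 3).

Several ingredients are borrowed. Signing by selective disclosure is due to Lamport [12], delayed key disclosure is used in [13], and authenticating a short random fingerprint follows [14, 15]. The converse adapts the doubling argument of [16]. The algorithm is meant to establish the fundamental limit: its constants are very large and its decoder is an exhaustive search.

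Section 2 formulates the problem. Section 3 presents the algorithm, its analysis and the converse. Section 4 gives an example, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $P_J$ is the orthogonal projection onto a subspace $J$. Floors and residues are taken coordinatewise. The positive constants $c,C$ may change between occurrences. They never depend on time, on the scale $a$ introduced below, or on the attacker's strategy.

## 2 | PRELIMINARIES

### 2.1 | Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $N$ agents. For disjoint sets $A,R\subseteq\mathcal V$, define

$$W_A(R)=\{j\notin A\cup R:\ \text{some directed path from } j \text{ to } R \text{ avoids } A\}.$$

The digraph is *$(F+1)$-strongly connected* if it remains strongly connected after any $F$ or fewer agents are deleted.

### 2.2 | Observation model

At each time $k\ge1$, agent $i$ observes

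$$y_i(k)=H_i\theta^*+\omega_i(k),\qquad H_i\in\mathbb R^{m_i\times d}.$$

For $S\subseteq\mathcal V$, let $E_S\subseteq\mathbb R^d$ be the span of the rows of the matrices $H_j$, $j\in S$.

**Assumption A1.** The noises are independent across agents and i.i.d. in time, with zero mean and finite covariance $\Sigma_i$.

**Assumption A2.** The parameter $\theta^*$ is independent of the noises and has a density on $\mathbb R^d$.

Communication is synchronous, and a receiver knows on which edge a message arrived. In an *algorithm*, agent $i$ computes its messages and its estimate $x_i(k)$ from its measurements so far, the messages received earlier, and its own independent random coins. The graph, the observation model and the fault model are public. There are no shared secret keys.

### 2.3 | Fault/adversary model

Let $\mathfrak F$ be any family of admissible fault sets, such as the $F$-total or $F$-local sets used in [5]. To each $A\in\mathfrak F$ is attached a *knowledge subspace* $K_A\supseteq E_A$.

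**Definition 1 (Attacker).** An attacker fixes $A\in\mathfrak F$ and chooses all messages leaving $A$ by an arbitrary measurable randomized rule. The rule may use $P_{K_A}\theta^*$, all past and future noises, and all messages sent and coins drawn anywhere in the network up to the current time.

*Remark 1.* If $K_A=E_A$, the attacker knows exactly the components of $\theta^*$ measured by its own sensors. If $K_A=\mathbb R^d$, we call it omniscient. Some assumption like A2 is needed to express ignorance, since any single value of $\theta^*$ could be built into the attacker's rule.

**Definition 2 (Cut and index).** A *cut* is a triple $(A,B,R)$ with $A,B\in\mathfrak F$ and $\emptyset\ne R\subseteq\mathcal V\setminus(A\cup B)$, such that $E_R\neq\mathbb R^d$ and every in-neighbor of $R$ lies in $R\cup A\cup B$. Put

$$I_A=E_R\cap E_{W_B(R)},\qquad I_B=E_R\cap E_{W_A(R)}.$$

The *index* of the cut is

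$$s=\max\{\dim I_A-\dim(I_A\cap K_A),\ \dim I_B-\dim(I_B\cap K_B)\}.$$

**Assumption A3.** Every cut has positive index. That is, no cut satisfies both $I_A\subseteq K_A$ and $I_B\subseteq K_B$.

*Remark 2.* To make $R$ suspect $B$, the faulty set $A$ must impersonate $W_B(R)$. The space $I_A$ consists of the components of $\theta^*$ on which $R$ can check this impersonation. For omniscient attackers all indices vanish, so A3 forbids every cut, which is the static form of the condition in [4].

### 2.4 | Differential privacy

We use the notion in [5]. Fix $\epsilon,\delta>0$. Two datasets $D,D'$ of non-faulty measurements are *$\nu$-adjacent* if they differ at $\nu$ time instants, each time in one agent's measurement and by at most $\delta$ in the 1-norm.

**Definition 3.** Let $\mathcal Q(D)$ be the infinite sequence of all messages and estimates. The algorithm is $\epsilon$-differentially private if

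$$\mathbb P\{\mathcal Q(D)\in\Upsilon\}\le e^{\epsilon\nu}\,\mathbb P\{\mathcal Q(D')\in\Upsilon\}$$

for all $\nu$-adjacent datasets, all measurable $\Upsilon$ and all attackers. In this definition only, the attacker is not given the privacy noises, and its side information is the same under $D$ and $D'$.

## 3 | MAIN RESULT

### 3.1 | Algorithm design

The algorithm works in stages, each of which produces one new digit of every $H_j\theta^*$. Whether an agent reports its new digit immediately depends on a fingerprint of its history. To misrepresent that history, the attacker must supply reports that were never made, and hence must guess digits of $\theta^*$. These checks are interleaved at all scales: short checks keep the delay bounded, and long checks correct the failures of short ones.

Let $\bar m=\sum_jm_j$, $\bar H=\max_j\|H_j\|$ and $\kappa=6N(4N+1)^N$. The integers $Q$ and $b$ are fixed in (4) below.

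**Stages.** Divide time into consecutive blocks, where block $n\ge1$ has length $bQ^{2n}$. At its end, agent $j$ computes

$$u_j(n)=\frac{1}{bQ^{2n}}\Big(\sum_{k\in\text{block }n}y_j(k)+\xi_j(n)\Big),\qquad z_j(n)=\lfloor Q^nu_j(n)\rfloor. \tag{1}$$

The coordinates of the privacy noises $\xi_j(n)$ are independent Laplace variables of scale $\delta/\epsilon$. *Stage $n$* consists of the next $2N$ time steps.

**Publication.** To *publish* a string, an agent sends it along every simple directed path starting at itself. This takes at most $N$ steps. What arrives at the end of a path is a *copy*. All strings have prescribed lengths, and a missing or malformed string is treated as blank. A copy equals the original whenever its path contains no faulty agent.

**Scales and runs.** For each *scale* $a\ge0$, set

$$h_a=4N^22^a,\qquad T_a=2^{a+1}\kappa h_a=4^aT_0,\qquad M_a=Q^{9T_a},$$

and fix a prime $q_a\in[2^{2^a},2^{2^a+1}]$. Stage $n$ belongs to scale $a$ if $n$ is an odd multiple of $2^a$. For a positive multiple $n'$ of $T_a$, the stages of scale $a$ in $(n'-T_a,n']$ form the *run ending at $n'$*.

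A run has $\kappa h_a$ stages. Divide it into $N$ consecutive *rounds*. In each round, assign one stage to each *label*

$$(p,\sigma),\qquad p\in\{1,\dots,6h_a\},\quad \sigma\in\{0,1,\dots,4N\}^{\mathcal V}.$$

**Lemma 1.** *There is a map $G_a:\mathbb F_{q_a}^2\to\{1,\dots,4N\}^{6h_a}$ such that the images of distinct arguments agree in at most $3h_a/N$ positions.*

*Proof.* This is the Gilbert–Varshamov argument. By Hoeffding's inequality, the fraction of words agreeing with a given word in more than $3h_a/N$ positions is at most $\exp(-6h_a/(8N^2))=\exp(-3\cdot2^a)$. Greedy selection therefore gives at least $\exp(3\cdot2^a)\ge q_a^2$ words. ∎

For a bit string $V$, let $f_V$ be the polynomial over $\mathbb F_{q_a}$ whose coefficients are the bits of $V$.

---

**Algorithm 1.** Operations of agent $j$

For each run, of scale $a$, start with the empty *view* $V_j(0)$. In round $t=1,\dots,N$, do the following.

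1. **Commit phase.** In the first $N$ steps of the round's first stage, publish $V_j(t-1)$.
2. **Fingerprint phase.** After that publication has ended, draw a uniform *seed* $\alpha_j\in\mathbb F_{q_a}$. Set $g_j=G_a(\alpha_j,f_{V_j(t-1)}(\alpha_j))$.
3. **Report phase.** In the last $N$ steps of each stage $n$ of the round, with label $(p,\sigma)$, publish the *report* $z_j(n)\bmod M_a$ if $g_j[p]=\sigma_j$. Otherwise publish a blank.
4. **Storage phase.** Form $V_j(t)$ from $V_j(t-1)$ by appending all copies received in this round, indexed by stage and path. Also append $z_j(n)\bmod M_a$ for every stage of the round, whether reported or not.

After every stage, update the estimate by (3).

---

The update selects a parameter that explains the agent's views without any unlikely event. We now make this precise.

Call $(A,R,W)$ a *test* if $A\in\mathfrak F$, the sets $R,W\subseteq\mathcal V$ are disjoint, and $E_R\cap E_W\not\subseteq K_A$. For each test, fix a vector $\ell\notin K_A$ and coefficient vectors $\lambda_j$ such that

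$$\ell=\sum_{j\in W}H_j^T\lambda_j=\sum_{j\in R}H_j^T\lambda_j,\qquad \sum_{j\in R\cup W}\|\lambda_j\|_1\le1. \tag{2}$$

A *record* of a run consists of a set $A\in\mathfrak F$, a vector $\vartheta\in\mathbb R^d$, integer vectors $z_j(n)$ and seeds for the agents $j\notin A$, and the messages sent by $A$. These data determine all views in the run. The actual execution gives a record with $\vartheta=\theta^*$.

Write $\langle v\rangle$ for the representative of $v$ modulo $M_a$ with coordinates in $(-M_a/2,M_a/2]$. In a record, stage $n$ is

* *clean* if $\|z_j(n)-Q^nH_j\vartheta\|_\infty\le2$ for all $j\notin A$;
* *silent* if no agent outside $A$ reports;
* a *hit* for the test $(A,R,W)$ if it is silent and non-faulty agents nevertheless receive non-blank copies $\hat z_j$ of reports, one for each $j\in W$, with

$$\Big|\sum_{j\in W}\lambda_j^T\langle\hat z_j-Q^nH_j\vartheta\rangle\Big|\le4.$$

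**Definition 4.** A record of scale $a$ with fault set $A$ is *regular* if the following hold.

* **(R1)** Fewer than $h_a$ stages are not clean.
* **(R2)** In every round $t$ and for every $j\notin A$, each non-blank copy $V'\ne V_j(t-1)$ of the view of $j$ received by a non-faulty agent satisfies $f_{V'}(\alpha_j)\ne f_{V_j(t-1)}(\alpha_j)$.
* **(R3)** Every test $(A,R,W)$ has fewer than $h_a$ hits.

**Update phase.** After stage $n$, for each $a$ with $T_a\le n$, agent $i$ considers the run of scale $a$ ending at $T_a\lfloor n/T_a\rfloor$. Let $X_{i,a}$ be the set of vectors $\vartheta$ of all regular records of that run in which $i$ is non-faulty and has its actual view $V_i(N)$. If $T_a>n$, put $X_{i,a}=\mathbb R^d$. The agent picks, by any fixed rule,

$$\hat x_i(n)\in\{\vartheta:\|\vartheta\|\le n\}\cap\bigcap_{a\ge a_0}X_{i,a}, \tag{3}$$

where $a_0\ge0$ is the least scale for which this set is nonempty. The estimate $x_i(k)$ is the latest available $\hat x_i(n)$, and is initially zero. Only finitely many views are possible at each stage, so the rule is measurable.

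Finally, choose $\mu>0$ such that $\max_{j\in R}\|H_jv\|_\infty\ge\mu\|v\|$ for all $v$ whenever $E_R=\mathbb R^d$. Let $C_1=\sum_j(\operatorname{tr}\Sigma_j+2m_j\delta^2/\epsilon^2)$, and let $C_2$ be the constant in Lemma 3, which does not depend on $Q$ or $b$. We require

$$Q\ge\max\{2\bar H+9,\ 4/\mu,\ e^2\kappa C_2\},\qquad b\ge\max\{2N,\ e^2\kappa C_1\}. \tag{4}$$

The algorithm does not use the density of $\theta^*$.

### 3.2 | Privacy analysis

**Theorem 1.** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* Each measurement enters exactly one block sum in (1). For $\nu$-adjacent datasets, finitely many block sums change, by at most $\nu\delta$ in total 1-norm. By the Laplace mechanism [17], the likelihood ratio of the sequence of noisy sums is at most $e^{\epsilon\nu}$. For a fixed attacker, all messages and estimates are obtained from that sequence by a randomized map that does not depend on the dataset. ∎

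### 3.3 | Convergence analysis

The first lemma is deterministic. It says that two regular explanations of one view are either very far apart or very close.

**Lemma 2.** *Suppose A3 holds. Consider two regular records of the run of scale $a$ ending at $n'$, with vectors $\vartheta^0,\vartheta^1$. Suppose some agent $i$ is non-faulty in both and has the same view $V_i(N)$ in both. Then*

$$\|\vartheta^1-\vartheta^0\|\le Q^{8T_a-n'}\quad\Longrightarrow\quad\|\vartheta^1-\vartheta^0\|\le Q^{T_a-n'}.$$

*Proof.* Superscripts 0 and 1 refer to the two records, whose fault sets are $A$ and $B$, respectively. Put $\Delta=\vartheta^1-\vartheta^0$ and

$$R_t=\{j\notin A\cup B:\ V_j^0(t)=V_j^1(t)\},\qquad 0\le t\le N.$$

These $N+1$ sets are nested and contain $i$. Hence $R_{t-1}=R_t$ for some $t\ge1$. Fix this $t$ and call the common set $R$.

*Step 1: every in-neighbor of $R$ lies in $R\cup A\cup B$.* Suppose $j\notin A\cup B$ has an edge to $r\in R$. In both records, $V_r(t)$ contains the direct copy of $V_j(t-1)$. Since $r\in R_t$, we get $j\in R_{t-1}=R$.

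*Step 2: the measurements of $R$ agree.* For every stage $n$ of the run, the hypothesis and (4) give

$$\|Q^nH_j\Delta\|_\infty+4\le\bar HQ^{8T_a}+4<M_a/2,\qquad j\in\mathcal V. \tag{5}$$

Let $n$ be a stage of round $t$ that is clean in both records, and let $r\in R$. The vectors $z_r^0(n)$ and $z_r^1(n)$ are congruent modulo $M_a$, since their residues appear in $V_r(t)$. By (5) and cleanness they are equal. Therefore

$$\|Q^nH_r\Delta\|_\infty\le4,\qquad r\in R. \tag{6}$$

*Step 3: $E_R\cap E_W\subseteq K_A$ for $W=W_B(R)$.* Suppose not, so that $(A,R,W)$ is a test. For each $j\in W$, fix a simple path from $j$ to $R$ that avoids $B$. In record 1 this path carries the true publications of $j$. Its endpoint has the same view through round $t$ in both records. So in round $t$ of record 0, the path also delivers the record-1 publications of $j$.

Let $j\in W\setminus A$. Then $j\notin A\cup B\cup R_{t-1}$, so $V_j^1(t-1)\neq V_j^0(t-1)$. The first of these strings is received as a copy in record 0. If the two seeds of $j$ in round $t$ coincide, (R2) for record 0 shows that the two polynomial values differ. Thus $G_a$ is applied to different arguments in the two records, whether or not the seeds coincide. By Lemma 1, $g_j^0$ and $g_j^1$ agree in at most $3h_a/N$ positions.

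Consequently, at least $3h_a$ positions $p$ satisfy $g_j^0[p]\ne g_j^1[p]$ for all $j\in W\setminus A$. For each such $p$, take the stage of round $t$ with label $(p,\sigma)$, where $\sigma_j=g_j^1[p]$ for $j\in W$ and $\sigma_j=0$ otherwise. This stage is silent in record 0, while every agent of $W$ reports in record 1.

By (R1), at least $h_a$ of these stages are clean in both records. At each such stage $n$, the fixed paths deliver $\hat z_j=z_j^1(n)\bmod M_a$ in record 0. By (5),

$$\langle\hat z_j-Q^nH_j\vartheta^0\rangle=Q^nH_j\Delta+\eta_j,\qquad\|\eta_j\|_\infty\le2.$$

Using (2) and (6), we obtain

$$\Big|\sum_{j\in W}\lambda_j^T(Q^nH_j\Delta+\eta_j)\Big|=\Big|\sum_{r\in R}\lambda_r^TQ^nH_r\Delta+\sum_{j\in W}\lambda_j^T\eta_j\Big|\le4.$$

Record 0 therefore has at least $h_a$ hits, contrary to (R3).

*Step 4: conclusion.* Exchanging the records in Step 3 gives $E_R\cap E_{W_A(R)}\subseteq K_B$. If $E_R\ne\mathbb R^d$, then $(A,B,R)$ is a cut of index zero, which A3 excludes. Hence $E_R=\mathbb R^d$. By (R1), some stage $n$ of round $t$ is clean in both records. Then (6) gives $\|\Delta\|\le4Q^{-n}/\mu\le Q^{1-n}\le Q^{T_a-n'}$. ∎

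Next we bound the attacker's ability to guess digits. Digits need not be independent, and the entries of $H_j$ may be irrational. We therefore count intervals along a line on which the attacker's prior knowledge is constant.

**Lemma 3.** *There is a constant $C_2$, depending only on $\mathcal G$, the matrices $H_j$, the spaces $K_A$ and the choices (2), with the following property. Let $Q\ge2\bar H+9$, and let A2 hold with a density bounded by $\bar p$ and supported in $\{\|\theta\|\le\rho\}$. For every attacker with fault set $A$, every test $(A,R,W)$ and all stages $n_1<\dots<n_h$,*

$$\mathbb P\{n_1,\dots,n_h\text{ are all hits}\}\le\bar p\,(2\rho)^{d-1}\lceil2\rho\rceil\,(C_2/Q)^h.$$

*Proof.* Since $\ell\notin K_A$, there is a unit vector $v\perp K_A$ with $\ell^Tv\ne0$. Fix all noises, seeds and coins of the attacker, which are independent of $\theta^*$. Fix $\theta_\perp\perp v$ and let $\theta^*=\theta_\perp+\tau v$, with $\tau\in[-\rho,\rho]$.

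The projection $P_{K_A}\theta^*$ does not depend on $\tau$. Write $z(n)=(z_j(n))_{j\notin A}$. All messages before the reports of stage $n$ depend on $\tau$ only through $z(1),\dots,z(n-1)$. The same holds for whether stage $n$ is silent and, if it is, for all copies received in it.

Put $n_0=0$. We prove the following claim by induction on $l$.

> The set of $\tau$ for which $n_1,\dots,n_l$ are hits is covered by at most $\lceil2\rho\rceil(C_2/Q)^lQ^{n_l}$ intervals. Each has length at most $Q^{-n_l}$, and $z(1),\dots,z(n_l)$ are constant on it.

The case $l=0$ is clear. Take one interval of the $l$-th cover and put $n=n_{l+1}$. For $n_l<n''<n$, each coordinate of $z(n'')$ has at most $\bar HQ^{n''-n_l}+1$ jumps on this interval. Summing the geometric series, we can split the interval into at most

$$\big(1+2\bar m(\bar H+1)\big)Q^{n-1-n_l} \tag{7}$$

pieces of length at most $Q^{1-n}$, on each of which $z(1),\dots,z(n-1)$ are constant.

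Discard the pieces on which stage $n$ is not silent. On each remaining piece the received copies are constant. The number of ways to select $(\hat z_j)_{j\in W}$ from them is bounded in terms of $\mathcal G$. For one selection, consider

$$\phi(\tau)=\sum_{j\in W}\lambda_j^T\langle\hat z_j-Q^nH_j(\theta_\perp+\tau v)\rangle.$$

Each coordinate inside the brackets varies by at most $\bar HQ<M_a$ on the piece, so it wraps around at most once. The piece thus splits into at most $\bar m+1$ intervals on which $\phi$ is affine with slope $-Q^n\ell^Tv$. In each, the condition $|\phi|\le4$ selects an interval of length at most $8Q^{-n}/|\ell^Tv|$.

Cut these intervals into parts of length at most $Q^{-n}$. Then cut each part at the jumps of $z(n)$, of which it has at most $\bar m(\bar H+1)$. The number of intervals produced from one piece is bounded independently of $Q$, $b$ and $n$. Together with (7), this gives at most $C_2Q^{n-1-n_l}$ new intervals per old interval. One $C_2$ serves for all of the finitely many tests, and the claim follows.

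For $l=h$, the cover has total length at most $\lceil2\rho\rceil(C_2/Q)^h$. Integration over $\theta_\perp$ and the fixed random variables proves the lemma. ∎

**Lemma 4.** *Suppose A1 and A2 hold, with a bounded density of bounded support. For every attacker, the actual record of any run of scale $a$ is regular with probability at least $1-C\exp(-2^{a-1})$.*

*Proof.* Write $h=h_a$. The run has at most $\binom{\kappa h}{h}\le(e\kappa)^h$ sets of $h$ stages.

Stage $n$ is clean unless $\|u_j(n)-H_j\theta^*\|_\infty>Q^{-n}$ for some $j\notin A$. These events are independent for different $n$. Each has probability at most $C_1/b$ by Chebyshev's inequality. Hence (R1) fails with probability at most $(e\kappa C_1/b)^h\le e^{-h}$. Similarly, Lemma 3 and (4) show that (R3) fails with probability at most $Ce^{-h}$.

A round appends to a view a bounded number of earlier views and $O(2^a)$ residues of $O(4^a)$ bits each. There are $N$ rounds, so every view has at most $C8^a$ bits. Distinct strings of the same length therefore give polynomials that agree at no more than $C8^a$ points. Each seed is drawn after the copies in (R2) have arrived and is independent of them and of the original. Thus (R2) fails with probability at most $C8^a2^{-2^a}\le C\exp(-2^{a-1})$. ∎

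**Theorem 2.** *Suppose A1–A3 hold. Under Algorithm 1, for every attacker and every non-faulty agent $i$,*

$$\|x_i(k)-\theta^*\|\le k^{-1/2+o(1)}\quad\text{a.s.} \tag{8}$$

*If the density of $\theta^*$ is bounded and has bounded support, then $\mathbb E\|x_i(k)-\theta^*\|^2\to0$, and*

$$\mathbb P\{\sqrt k\,\|x_i(k)-\theta^*\|>x\}\le Ce^{-c\sqrt{\ln x}}\qquad\text{for all }k\ge1,\ x\ge1, \tag{9}$$

*with $c,C$ independent of the attacker.*

*Proof.* First let the density be bounded and supported in $\{\|\theta\|\le\rho\}$. Fix $n\ge\rho$ and $a\ge0$, and put $e_n=\|\hat x_i(n)-\theta^*\|$.

Suppose the actual records of all runs of scale at least $a$ used in (3) are regular. Then $\theta^*\in X_{i,a'}$ for every $a'\ge a$. Thus $a_0\le a$, and $\hat x_i(n)$ belongs to the same sets. We show by downward induction that $e_n\le Q^{2T_{a'}-n}$ for all $a'\ge a$.

If $T_{a'}>n$, this holds because $e_n\le2n\le Q^n$. Otherwise, let $n'=T_{a'}\lfloor n/T_{a'}\rfloor$. The bound at scale $a'+1$ gives $e_n\le Q^{8T_{a'}-n'}$. Lemma 2 then gives $e_n\le Q^{T_{a'}-n'}\le Q^{2T_{a'}-n}$, which completes the induction.

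By Lemma 4 and a union bound over $a'\ge a$,

$$\mathbb P\{e_n>Q^{2T_a-n}\}\le C\exp(-2^{a-1}). \tag{10}$$

While $x_i(k)=\hat x_i(n)$, we have $cQ^n\le\sqrt k\le C_3Q^n$ for a constant $C_3$. For large $x$, choose the largest $a$ with $C_3Q^{2T_a}\le x$. Since $T_a=4^aT_0$, it satisfies $2^a\ge c\sqrt{\ln x}$, and (9) follows. Bounded values of $x$, and the finitely many earlier times, are absorbed into $C$. The error is always at most $C(1+\ln k)$, so (9) with $x=k^{1/4}$ gives mean square convergence.

Now choose the least $a$ with $2^a\ge4\ln n$. The right side of (10) is then summable in $n$. The Borel–Cantelli lemma gives $e_n\le Q^{-n+O(\ln^2n)}$ almost surely, which is (8).

Finally, fix an attacker and apply this conclusion to the uniform distributions on balls of integer radius. By Fubini's theorem, (8) holds with probability one for Lebesgue-almost every value of $\theta^*$. It therefore holds under every density. ∎

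*Remark 3.* Stage $n$ has scale at most $\log_2n$. Hence each non-faulty agent sends $O(\ln^4k)$ bits up to time $k$, with a constant that grows rapidly in $N$.

### 3.4 | Necessity analysis

**Theorem 3.** *Suppose A1 and A2 hold, and the density of $\theta^*$ is bounded below by a positive constant on an open ball $\Theta$. Let $(A,B,R)$ be a cut of index $s$. If $s>0$, assume also that the noises are Gaussian with nonsingular covariances. Then there are $\gamma,c>0$ such that every algorithm admits two attackers, with fault sets $A$ and $B$, for which*

$$\mathbb P_A\{\|x_i(k)-\theta^*\|>\gamma\}+\mathbb P_B\{\|x_i(k)-\theta^*\|>\gamma\}\ge c\,k^{-s/2},\qquad i\in R,\ k\ge1.$$

*Proof.* *Step 1: a doubled network.* Define a system $\mathcal D(\theta,\theta_0,\theta_1)$ with three groups: the agents of $R$, group 0 replicating $W_A(R)$, and group 1 replicating $W_B(R)$. They run the algorithm with parameters $\theta,\theta_0,\theta_1$, respectively, and with independent noises and coins. They are wired as follows.

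* An agent of group 0 hears its in-neighbors in $R$ and in group 0, and nothing from $A$.
* An agent of group 1 hears its in-neighbors in $R$ and in group 1, and nothing from $B$.
* An agent of $R$ hears its in-neighbors in $R$, the group-0 replicas of those in $B\setminus A$, and the group-1 replicas of those in $A\setminus B$. It hears nothing from $A\cap B$.

By the definitions of a cut and of $W_A(R)$ and $W_B(R)$, this accounts for every incoming edge.

*Step 2: the attackers.* Let $J=I_A\cap K_A$. The first attacker controls $A$. It draws a standard Gaussian vector $g$ in $J^\perp$ and sets $\vartheta=P_J\theta^*+g$. It simulates group 1 with parameter $\vartheta$, feeding it the overheard messages of $R$. It sends the simulated messages on the edges from $A\setminus B$ to $R$, and nothing elsewhere. The real agents in $R\cup W_A(R)$ and the simulation together form $\mathcal D(\theta^*,\theta^*,\vartheta)$. The second attacker is defined symmetrically for $B$.

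*Step 3: ambiguous pairs.* For small $\gamma$, the set

$$\Omega=\{(\theta_0,\theta_1)\in\Theta^2:\ \theta_1-\theta_0\in E_R^\perp,\ \|\theta_1-\theta_0\|>2\gamma\}$$

has positive Lebesgue measure in the subspace $\{\theta_1-\theta_0\in E_R^\perp\}$, because $E_R\ne\mathbb R^d$. For a pair in $\Omega$, the systems $\mathcal D(\theta_0,\theta_0,\theta_1)$ and $\mathcal D(\theta_1,\theta_0,\theta_1)$ coincide.

Fix $i$ and $k$. In this common system, at least one of the events $\|x_i(k)-\theta_0\|>\gamma$ and $\|x_i(k)-\theta_1\|>\gamma$ has probability at least $1/2$. By symmetry, assume that the first does so on a set $\Omega_0$ with at least half the measure of $\Omega$.

*Step 4: probability of a successful guess.* Since $I_A^\perp=E_R^\perp+E_{W_B(R)}^\perp$, we can write

$$J^\perp=E_R^\perp\oplus U\oplus Z,\qquad U\subseteq E_{W_B(R)}^\perp,\quad Z=I_A\cap J^\perp,\quad\dim Z\le s.$$

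Decompose $\vartheta-\theta^*=v+u+\zeta$ accordingly. The joint density of $(\theta^*,v,u,\zeta)$ is bounded below on bounded sets with $\theta^*\in\Theta$. Hence the event

$$(\theta^*,\theta^*+v)\in\Omega_0,\qquad\|u\|\le1,\qquad\|\zeta\|\le k^{-1/2} \tag{11}$$

has probability at least $ck^{-s/2}$.

Condition on values satisfying (11). The vector $u$ does not affect the simulated measurements. If $s=0$, then $\zeta=0$, and the error exceeds $\gamma$ with conditional probability at least $1/2$.

If $s>0$, let $\mathbb P_\zeta$ be the conditional law of the system up to time $k$, and let $\mathbb P_0$ be that law with $\zeta$ replaced by zero. For Gaussian noises,

$$\mathbb E_\zeta\Big[\Big(\frac{d\mathbb P_0}{d\mathbb P_\zeta}\Big)^2\Big]=\exp\Big(k\sum_{j\in W_B(R)}\zeta^TH_j^T\Sigma_j^{-1}H_j\zeta\Big)\le C.$$

By the Cauchy–Schwarz inequality, an event of $\mathbb P_0$-probability at least $1/2$ has $\mathbb P_\zeta$-probability at least $1/(4C)$. Multiplying by the probability of (11) proves the theorem. ∎

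Theorems 1 and 2, together with the case $s=0$ of Theorem 3, give the characterization.

**Corollary 1.** *Suppose A1 and A2 hold, and the density is bounded below by a positive constant on some open ball. The following are equivalent.*

1. *Some algorithm makes every non-faulty estimate converge to $\theta^*$ in probability under every attacker.*
2. *Every cut has positive index.*
3. *For every $\epsilon>0$, some $\epsilon$-differentially private algorithm makes every non-faulty estimate converge to $\theta^*$ almost surely under every attacker.*

*Remark 4.* Redundancy of the sensors cannot be reduced. If $R=\mathcal V\setminus(A\cup B)$ is nonempty and $E_R\ne\mathbb R^d$, then $W_B(R)\subseteq A$ and $W_A(R)\subseteq B$, so this cut has index zero.

For example, take the complete graph on five agents with $F=d=1$, $H_1=H_2=1$ and $H_3=H_4=H_5=0$. It is 3-robust, and the non-faulty agents are always collectively observable. Nevertheless $(\{1\},\{2\},\{3,4,5\})$ is a cut of index zero. The hypotheses of Theorems 4 and 5 in [5] are therefore not sufficient as stated. No result of [5] is used here.

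Redundancy of the links, in contrast, can be nearly halved.

**Corollary 2.** *Let $f=\max_{A\in\mathfrak F}|A|\ge1$ and $K_A=E_A$. Suppose each $H_j$ is a single row, any $d$ of these rows are linearly independent, and $f<d\le N-2f$. If deleting any $A\in\mathfrak F$ leaves $\mathcal G$ strongly connected, then A3 holds.*

*Proof.* Let $(A,B,R)$ be a cut and put $r=|R|$, so $1\le r<d$. By strong connectivity, $W=W_B(R)=\mathcal V\setminus(B\cup R)$, and so $|W|\ge d+f-r$. General position gives

$$\dim I_A=r+\min\{d,|W|\}-d\ge\min\{r,f\},$$

$$\dim(I_A\cap K_A)\le\dim(E_R\cap E_A)\le\max\{0,r+f-d\}<\min\{r,f\}.$$

Hence the index is positive. ∎

*Remark 5.* In the $F$-total model with these sensors, every $(F+1)$-strongly connected digraph qualifies. One example is the circulant digraph with edges $j\to j+1,\dots,j+F+1$, whose in-degree is $F+1$. This in-degree is optimal: if agent $i$ has at most $F$ in-neighbors, taking them as both $A$ and $B$, with $R=\{i\}$, gives a cut of index zero. Against an omniscient attacker, an agent with at most $2F$ in-neighbors already gives such a cut.

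## 4 | ILLUSTRATIVE EXAMPLE

Consider the undirected ring $1-2-3-4-1$ with at most one faulty agent and

$$H_1=[1\ \ 0],\quad H_2=[0\ \ 1],\quad H_3=[1\ \ 1],\quad H_4=[1\ \ {-1}].$$

Let $\theta^*$ be uniform on the unit square, and let the noises be standard Gaussian. Every cut consists of a single agent and its two neighbors.

If the attacker knows $\theta^*$, these cuts have index zero and no algorithm is consistent. A faulty agent 2 can pretend that it and agent 3 observe $\theta^*+(0,v)^T$. Agent 1 cannot distinguish this from a lie by agent 4.

If $K_A=E_A$, every cut has index one. To impersonate agent 3 at a silent stage $n$, agent 2 must supply reports whose difference $\hat z_3-\hat z_2$ is close to $Q^n\theta_1^*$ modulo $M_a$. Agent 1 knows this number, but agent 2 has overheard only its earlier digits. By Theorems 1 and 2, all non-faulty agents converge almost surely with $\epsilon$-differential privacy, and their errors are $O(k^{-1/2})$ in probability.

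On the same ring, Theorem 3 shows that the worst-case mean square error of every algorithm is at least $ck^{-1/2}$. Thus (9) cannot in general be strengthened to a mean square bound of order $1/k$.

## 5 | CONCLUSION

For known synchronous digraphs and a parameter with a density, we have characterized differentially private resilient DOE against attackers that know a given projection of the parameter. A cut prevents estimation exactly when each of its two fault sets knows every component on which its impersonation could be checked. Otherwise the undisclosed digits of the parameter provide authentication, and the parametric rate is attained in probability for bounded densities with bounded support. The optimal error tail, which for Gaussian noises lies between the bounds of Theorems 2 and 3, remains to be determined. Algorithms with practical constants and the case of unknown topology also remain open.
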